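# Exact Asymptotic Risk of Undersmoothed Entropy Estimation Beyond the Step Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a factor $1+o(1)$, the minimax mean-square error for estimating the entropy of a kernel-smoothed distribution from $N$ independent samples. The distribution is arbitrary on a fixed bounded, Jordan measurable subset of $\mathbb R^d$ of positive volume. The kernel may be any fixed bounded density that is continuous and positive inside a convex body and zero elsewhere. Its width $w$ may tend to zero at any rate down to the critical one, $w^d\asymp1/(N\log N)$. The bias constant is the error per unit volume in a multivariate band-limited approximation problem. When the kernel is continuous everywhere, this constant lies strictly between the bounds given by separated atoms and by pointwise approximation. For the Gaussian kernel we obtain the limiting risk at the critical width only.**

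***Index Terms*—Approximation theory, band-limited functions, bias, differential entropy, distribution-free bounds, minimax risk.**

## I. Introduction

A kernel estimator of differential entropy replaces the unknown distribution $p$ by a smoothed version $p*k_w$, where $k_w$ is a kernel of width $w$, and estimates the entropy of the result. Classical consistency theorems, surveyed in [1], take $w$ large enough for the density estimate to converge. Paninski and Yajima [13], building on [12], showed that this is unnecessary. For the step kernel on an interval, they proved that $H(p*k_w)$ can be estimated with vanishing mean-square error, uniformly in $p$, whenever $Nw$ stays bounded away from zero.

The corresponding discrete problem has since been solved up to constant factors. On $m$ symbols, consistency requires $N\gg m/\log m$ [15], and in that range the minimax root-mean-square error has order $m/(N\log m)+(\log m)/\sqrt N$ [7], [16]. For the step kernel, the smoothed entropy is $\log w$ plus an average of entropies of shifted histograms, so these rates carry over. Han, Jiao, Weissman, and Wu [5] combined kernel smoothing with pointwise polynomial approximation to find optimal rates over Lipschitz balls of smoothness at most two. Goldfeld *et al.* [4] studied Gaussian smoothing at a fixed width. None of these results identifies a leading constant. Moreover, for other kernel shapes the overlap of neighboring translates breaks the reduction to histograms.

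Our main result is an asymptotic formula for the risk that accounts for this overlap. Let $p$ range over all distributions on a bounded, Jordan measurable set $\mathcal X\subset\mathbb R^d$ of positive volume. Let $k$ be bounded, continuous and positive inside a convex body, and zero elsewhere. Write $m$ for the volume of $\mathcal X$ divided by $w^d$. If $m\to\infty$ and $m=o(N\log N)$, we show that the minimax mean-square error is

$$(1+o(1))\left[\left(\frac{\beta(k)\,m}{N\log m}\right)^2+\frac{\log^2m}{4N}\right].$$

We also find its positive limit when $m/(N\log N)$ converges to a positive number. The constant $\beta(k)$ is given by a variational formula; in general we have no closed form for it. For kernels that are continuous everywhere, we prove that neither embedding the discrete problem nor approximating $-u\log u$ point by point gives its value.

Pairing an approximation problem with two indistinguishable priors is an idea from [10], [2], and [16], and the underlying duality is studied in [14]. The closest precedent for an exact constant is the theorem of Cai and Low [2] on the $\ell_1$ norm of a Gaussian mean, where Bernstein's constant appears. Unbiased estimation of powers of a smoothed density by symmetric polynomials is used in [5]. What we add is a joint approximation over all the masses in a large cube, together with matching variance and testing bounds in the square roots of those masses.

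## II. Main Results

Let $x_1,\dots,x_N$ be independent and identically distributed (i.i.d.) with an arbitrary law $p$ on $\mathcal X\subset\mathbb R^d$. The set $\mathcal X$ is bounded and Jordan measurable, with volume $\mu(\mathcal X)>0$.

We call a kernel $k$ *regular* if it is a bounded probability density that is continuous and positive on the interior of a convex body $K$ and zero elsewhere. The step, triangular, Epanechnikov, and biweight kernels are regular, as are their products and spherical versions. We place the origin in the interior of $K$, fix $D\ge1$ with $K\subset[-D,D]^d$, and put $\kappa=\sup k$. The objects $d$, $\mathcal X$, and $k$ are fixed, and $C$ denotes constants that do not depend on $N$, $w$, or $p$.

With $k_w(s)=w^{-d}k(s/w)$ and $w=w_N$, define

$$R_N^2=\inf_{\hat H}\sup_pE\big(\hat H-H(p*k_w)\big)^2,\qquad m=\frac{\mu(\mathcal X)}{w^d},\qquad c_N=\frac{N\log m}{m}.$$

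A change of units lets us take $w=1$ and replace $\mathcal X$ by $\mathcal X_w=\mathcal X/w$, which has volume $m$. Let $h(u)=-u\log u$. For a finite measure $\lambda$ of total mass $|\lambda|$, put $F(\lambda)=\int h(k*\lambda(s))\,ds$. If $p=\lambda/|\lambda|$, then

$$H(p*k)=\frac{F(\lambda)}{|\lambda|}+\log|\lambda|.\tag{1}$$

We will approximate $F$ by band-limited functions. Let $\mathcal B_\tau$ be the class of real continuous functions on $\mathbb R^r$, of polynomial growth, whose Fourier transform is supported in the Euclidean ball of radius $\tau$. By the Paley–Wiener–Schwartz theorem [6, Th. 7.3.1], these are exactly the real entire functions bounded by $C(1+|z|)^Ce^{\tau|\operatorname{Im}z|}$. If $g\in\mathcal B_\tau$ is bounded on $\mathbb R^r$, the Phragmén–Lindelöf principle on complex lines gives

$$|g(z)|\le\|g\|_\infty e^{\tau|\operatorname{Im}z|}.\tag{2}$$

For a finite set $S\subset\mathbb R^d$ and $z\in\mathbb R^S$, write $\lambda_z=\sum_{x\in S}z_x^2\delta_x$ and $F_S(z)=F(\lambda_z)$. For $b\ge0$ define

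$$A(S,b)=\inf_{g\in\mathcal B_2}\ \sup_z\big\{|F_S(z)-g(z)|-b|z|^2\big\},\qquad\beta(k,b)=\sup_{S+K\subset Q}\frac{A(S,b)}{\mu(Q)}.$$

The last supremum runs over finite sets $S$ and axis-parallel cubes $Q$. The quantities in our theorem are

$$\beta(k)=\beta(k,0),\qquad\Gamma_k(c)=\inf_{b\ge0}\{bc+\beta(k,b)\},\qquad\Gamma_k(\infty)=\beta(k).$$

Two inequalities for complex square roots will be used repeatedly. First,

$$y^2=\sum_xa_xz_x^2,\quad0\le a_x\le a\quad\Longrightarrow\quad|\operatorname{Im}y|\le\sqrt a\,|\operatorname{Im}z|.\tag{3}$$

This follows from $2(\operatorname{Im}y)^2=|y^2|-\operatorname{Re}y^2$ and the triangle inequality. Hence, if $g\in\mathcal B_\tau$ is an even function of one variable, then $g((\sum a_xz_x^2)^{1/2})$ belongs to $\mathcal B_{\tau\sqrt a}$. Second,

$$y^2=u+\delta,\quad u>0\quad\Longrightarrow\quad|\operatorname{Im}y|\le\frac{|\delta|}{2\sqrt u},\tag{4}$$

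because $|y^2-u|^2=(|y|^2-u)^2+4u(\operatorname{Im}y)^2$.

We next split $h$ into an entire part and a bounded part. With $\operatorname{sinc}t=(\sin t)/t$, put

$$\phi(u)=\operatorname{sinc}^4\!\Big(\tfrac14\sqrt{u/\kappa}\Big),\qquad f(u)=-\int_u^\infty(v-u)\frac{\phi(v)}v\,dv,\qquad G=h-f.$$

On $[0,\infty)$ the function $f$ is bounded, continuous, increasing, and concave, and it tends to zero at infinity. Since $G''(u)=(\phi(u)-1)/u$, the function $G$ is entire, and

$$|G''(y^2)|\le\frac{C}{1+|y|^2}\,e^{|\operatorname{Im}y|/\sqrt\kappa}.\tag{5}$$

In particular, $G(y^2)$ belongs to $\mathcal B_{1/\sqrt\kappa}$. If $S+K\subset Q$, then (3) shows that $F_S$ differs by a member of $\mathcal B_1$ from the bounded function

$$f_{S,Q}(z)=\int_Qf(k*\lambda_z(s))\,ds.$$

So $f_{S,Q}$ may replace $F_S$ in the definition of $A(S,b)$, and $0\le\beta(k,b)\le|f(0)|$.

We begin with the variance. In the next two lemmas the data form a Poisson process of intensity $\lambda/T$. Let $a_1,\dots,a_r$ be bounded nonnegative functions, no two of which are positive at the same point, and put

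$$u_i=\int a_i\,d\lambda,\qquad v_i=T\int a_i^2\,d\lambda.$$

Let $e_l(a_i)$ be the $l$th elementary symmetric polynomial in the values of $a_i$ at the data points. For a real entire function $\varphi$ of exponential type, define the statistic

$$\hat\varphi=\sum_{j\in\mathbb N^r}\partial^j\varphi(0)\,T^{|j|}\prod_ie_{j_i}(a_i).$$

The sum is finite for each sample. Let $\xi$ have independent standard complex Gaussian coordinates, with $E|\xi_i|^2=1$. The following identity is a form of the Poisson Fock space isometry [9].

*Lemma 1 (Variance Bound, Band-Limited Function):* With products taken coordinatewise,

$$E\hat\varphi=\varphi(u),\qquad E\hat\varphi^2=E\big|\varphi(u+\sqrt v\,\xi)\big|^2.$$

Suppose that the $a_i$ are indicators and that $g(z)=\varphi(z_1^2,\dots,z_r^2)$ is a fixed bounded member of $\mathcal B_\tau$. Then, uniformly in $\lambda$,

$$E\hat\varphi^2\le\exp\big((\tau^2/4+o(1))T\big)\qquad(T\to\infty).$$

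*Proof:* For $\varphi_t(u)=e^{t\cdot u}$, the statistic $\hat\varphi_t$ is the product of $1+T\sum_it_ia_i(x)$ over the data points. Therefore

$$E\hat\varphi_t\hat\varphi_{t'}=\exp\Big((t+t')\cdot u+\sum_it_it_i'v_i\Big)=E\Big[\varphi_t(u+\sqrt v\,\xi)\,\overline{\varphi_{t'}(u+\sqrt v\,\xi)}\Big].$$

Differentiating in $t$ and $t'$ proves both identities for polynomials. The Taylor polynomials of a general $\varphi$ converge in the Gaussian $L^2$ norm, by dominated convergence. Their statistics thus converge in $L^2$, and they converge pointwise to $\hat\varphi$. This proves the identities in general.

For indicators, $v_i=Tu_i$. By (4) and (2), $|\varphi(u+\sqrt v\,\xi)|\le\|g\|_\infty e^{\tau\sqrt T|\xi|/2}$. Finally, integration in polar coordinates gives, for fixed $r$ and $l$,

$$E(1+T|\xi|^2)^le^{\tau\sqrt T|\xi|}=\exp\big((\tau^2/4+o(1))T\big).\tag{6}$$

∎

Let $\hat G_s$ be the statistic obtained from $\varphi=G$ and the single function $a_1(x)=k(s-x)$. Let $N'$ be the number of data points.

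*Lemma 2 (Variance Bound, Entire Part):* Let $\lambda=Mp$ with $M\ge1$, let $T\to\infty$ with $T\le\log m$, and let $\Omega\supset\mathcal X_w+K$ have volume $O(m)$. Put $a=\frac12\log m-\log M$ and

$$\hat F_0=\int_\Omega\hat G_s\,ds-a\,(TN'-M).$$

Then $E\hat F_0=\int_\Omega G(k*\lambda)\,ds$ and, uniformly in $p$,

$$V(\hat F_0)^{1/2}\le\sqrt{TM}\,\big(\tfrac12\log m+C\big)+o(m).$$

*Proof:* The mean follows from Lemma 1. Write $u_s=k*\lambda(s)$ and $\hat u_s=T\sum_jk(s-x_j)$, and define $\rho_s$ by

$$\hat G_s=G(u_s)+G'(u_s)(\hat u_s-u_s)+\rho_s.$$

Fix $s$ and put $u=u_s$. The map $\varphi\mapsto\hat\varphi$ is linear, so Lemma 1 gives $E\rho_s=0$ and

$$E\rho_s^2=E\big|G(u+\delta)-G(u)-G'(u)\delta\big|^2,\qquad|\delta|\le\sqrt{\kappa Tu}\,|\xi|.$$

Either $|\delta|\le u/2$ or $u\le4\kappa T|\xi|^2$. Hence $u/(1+|u+t\delta|)\le2+4\kappa T|\xi|^2$ for $0\le t\le1$. By (4) and (5), the Taylor remainder is at most $C(1+T|\xi|^2)^2e^{\sqrt T|\xi|/2}$, and (6) gives $E\rho_s^2\le e^{T/4+o(T)}$. The variables $\rho_s$ and $\rho_{s'}$ are independent unless $s-s'\in K-K$. So $\int_\Omega\rho_s\,ds$ has variance at most $m^{5/4+o(1)}$.

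The remaining random part of $\hat F_0$ is the centered version of $T\sum_j\psi(x_j)$, where

$$\psi(x)=\int\big(G'(u_s)-a\big)k(s-x)\,ds.$$

With $q=p*k$, Jensen's inequality bounds its variance by

$$TM\int\psi^2\,dp\le TM\int q\,\big(G'(Mq)-a\big)^2ds.$$

We have $-\log(1+u)-C\le G'(u)\le-\log u$ and $q\le\kappa$. Thus

$$|G'(Mq)-a|\le\tfrac12\log m+C+\log_+\frac1{mq}.$$

Since $\int q\log_+^2(1/(mq))\,ds\le\mu(\Omega)/m$, the triangle inequality finishes the proof. ∎

The bounded part of $F$ must first be reduced to finitely many variables. The reduction has to be uniform in the total mass, because cubes of fixed size may carry arbitrarily large masses.

*Lemma 3 (Discretization):* For each cube $Q$ and each $\epsilon>0$, there is a finite partition of $Q$, with one marked point in each cell, having the following property. If $\lambda$ is any finite measure on $Q$, and $\tilde\lambda$ moves the mass of each cell to its marked point, then

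$$\int\big|f(k*\lambda)-f(k*\tilde\lambda)\big|\,ds\le\epsilon.$$

*Proof:* We use an inequality that goes back to Kneser [8]: for finite $Y$ and $0<t'<t$,

$$\mu(Y+t'K)\ge(t'/t)^d\mu(Y+tK).\tag{7}$$

To see it, order $Y$ and assign each $s$ to the first $y$ minimizing the gauge $\|s-y\|_K$. By the triangle inequality, the set assigned to $y$ is star-shaped about $y$. Contracting each such set by $t'/t$ proves (7).

Fix $0<\eta<1/2$. Choose a coarse partition in which any two points of one cell differ by an element of $\eta K$. Call a coarse cell heavy if its mass exceeds $\Lambda$, and let $Y$ contain one point from each heavy cell. Our partition will refine the coarse one. The integrand vanishes outside $Q+K$, and we divide that set into three regions.

On $Y+(1-2\eta)K$, both $k*\lambda$ and $k*\tilde\lambda$ are at least $\Lambda\min_{(1-\eta)K}k$. This region contributes at most $\epsilon/3$ once $\Lambda$ is large.

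The region between $Y+(1-2\eta)K$ and $Y+(1+\eta)K$ has volume at most $C\eta\,\mu(Q+2K)$, by (7). It contributes at most $\epsilon/3$ once $\eta$ is small.

Outside $Y+(1+\eta)K$, the heavy cells have no effect. The total mass of the other cells is at most $\Lambda$ times the number of coarse cells. Translation is continuous in $L^1$, so the $L^1$ distance between the two convolutions on this region tends to zero with the mesh, uniformly in $\lambda$. Concavity gives $|f(u)-f(u')|\le f(|u-u'|)-f(0)$. By Jensen's inequality on $Q+K$, this region contributes at most $\epsilon/3$ once the mesh is fine.

We choose $\eta$, then $\Lambda$, and then the mesh. ∎

For $L\ge D$, let $Q_1,\dots,Q_n$ be the half-open grid cubes of side $L$ that meet $\mathcal X_w+K$, and let $\Omega$ be their union. Jordan measurability gives $n=(1+o(1))m/L^d$. Put

$$A_L(b)=\sup_{S\subset[0,L)^d}A(S,b)\le\beta(k,b)\,(L+2D)^d.\tag{8}$$

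*Lemma 4 (Bias Bound):* Fix $L\ge D$, $b\ge0$, and $\eta>0$. There are a finite partition of $[0,L)^d$ and a bounded $g\in\mathcal B_{2+2\eta}$, even in each coordinate, such that every finite measure $\lambda$ on $\mathcal X_w$ satisfies

$$\Big|\int_\Omega f(k*\lambda)\,ds-\sum_{i=1}^ng(z^i)\Big|\le n\big(A_L(b)+CL^{d-1}\big)+b'|\lambda|.$$

Here $z^i$ lists the square roots of the masses of the translated cells in $Q_i$. The constant $C$ depends only on $d$ and $k$. We have $b'=0$ if $b=0$, and $b'=b+\eta$ otherwise.

*Proof:* Let $\lambda_i$ be the restriction of $\lambda$ to $Q_i$, and let $Q_i^+$ be the closed concentric cube of side $L+2D$. At points of $Q_i$ farther than $D$ from its boundary, $k*\lambda=k*\lambda_i$. Since $f$ is bounded,

$$\Big|\int_{Q_i}f(k*\lambda)\,ds-\int_{Q_i^+}f(k*\lambda_i)\,ds\Big|\le CL^{d-1}.$$

Apply Lemma 3 with $\epsilon=1$, and let $S$ be the set of marked points. The second integral is then within $1$ of $f_{S,Q^+}(z^i)$.

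Choose $g_0\in\mathcal B_2$ with $|f_{S,Q^+}-g_0|\le A_L(b)+1+b|z|^2$. Averaging over sign changes makes $g_0$ even in each coordinate. If $b=0$, then $g_0$ is bounded and we take $g=g_0$.

Otherwise take $g=g_0\operatorname{sinc}^2(\eta'|z|)$ with $0<\eta'\le\eta$. This function is bounded and lies in $\mathcal B_{2+2\eta}$. The multiplier takes values in $[0,1]$, so the error grows by at most $\|f_{S,Q^+}\|_\infty\eta'^2|z|^2$. For small $\eta'$ this is at most $\eta|z|^2$. Now sum over $i$, using $\sum_i|z^i|^2=|\lambda|$. ∎

We turn to the lower bound. Let $\mathcal D$ be the space of real Schwartz functions $\sigma$ on $\mathbb R^S$ whose Fourier transform vanishes in a neighborhood of the closed ball of radius $2$. Such functions annihilate $\mathcal B_2$; in particular, $\int\sigma=\int|z|^2\sigma=0$. Let $\mathcal Z$ be the set of all pairs

$$(y,\gamma)=\frac1{\mu(Q)}\Big(\int|z|^2|\sigma|,\ \int F_S\,\sigma\Big),\qquad S+K\subset Q,\quad\sigma\in\mathcal D,\quad\int|\sigma|\le1.$$

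*Lemma 5 (Duality):* We have

$$A(S,b)=\sup\Big\{\int F_S\,\sigma-b\int|z|^2|\sigma|:\ \sigma\in\mathcal D,\ \int|\sigma|\le1\Big\},$$

and the infimum defining $A(S,b)$ is attained when it is positive. For $0<c\le\infty$,

$$\Gamma_k(c)=\sup\{\gamma:(y,\gamma)\in\operatorname{conv}\mathcal Z,\ y\le c\}.$$

The function $\Gamma_k$ is positive, bounded, and continuous on $(0,\infty]$.

*Proof:* Call the first supremum $a$. Since $\mathcal D$ annihilates $\mathcal B_2$, we have $a\le A(S,b)$.

Conversely, take $a'\ge a$ with $a'>0$. By homogeneity, $|\int F_S\sigma|\le\int(a'+b|z|^2)|\sigma|$ on $\mathcal D$. The Hahn–Banach theorem in this weighted $L^1$ space gives a function $\varrho$ with $|\varrho|\le a'+b|z|^2$ such that $F_S-\varrho$ annihilates $\mathcal D$. The Fourier transform of $F_S-\varrho$ is then supported in the ball, so this function agrees almost everywhere with a member of $\mathcal B_2$. This proves the first formula and the attainment.

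It follows that $\beta(k,b)=\sup_{\mathcal Z}(\gamma-by)$. The second supremum in the lemma is a bounded, concave, nondecreasing function of $c\ge0$, and it is at most $bc+\beta(k,b)$ for each $b\ge0$. For $0<c<\infty$, equality holds when $b$ is a supergradient at $c$. As $c\to\infty$, the supremum increases to $\beta(k)$. This proves the second formula and continuity.

When $S$ is one point, $F_S(z)=h(z^2)+z^2H(k)$. This is not analytic at zero, so some $\sigma\in\mathcal D$ has $\int F_S\sigma>0$. Small multiples of $\sigma$ show that $\Gamma_k(c)>0$. ∎

*Lemma 6 (Indistinguishable Priors):* Fix $S$ and $\sigma\in\mathcal D$ with $\int|\sigma|\le1$. As $T\to\infty$, there are probability measures $\nu_\pm$ on $\mathbb R^S$ under which $F_S$ and $|z|^2$ have bounded second moments, and for which

$$\int F_S\,d(\nu_+-\nu_-)\to2\int F_S\,\sigma,\qquad\int|z|^2d\nu_+\to\int|z|^2|\sigma|,$$

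$$\int|z|^2d(\nu_+-\nu_-)=O(T^{-2}).$$

Let $q_\pm$ be the law of a vector of conditionally independent Poisson counts with means $z_x^2/T$, where $z\sim\nu_\pm$. Then

$$\chi^2(q_+\|q_-)\le T^Ce^{-T},$$

with $C$ depending on $S$ and $\sigma$.

*Proof:* Put $r=|S|$, $\alpha=T^{-6}$, and $\sigma_T=e^{-|z|^2/T^2}\sigma$. Let $\nu_0$ be a law under which the $z_x^2$ are independent exponentials of mean $T^2$. Define

$$\nu_\pm=2(1-\alpha)\sigma_T^\pm\,dz+\alpha\nu_0+\alpha_\pm\delta_0,$$

where $\sigma_T^\pm$ are the positive and negative parts of $\sigma_T$, and $\alpha_\pm$ makes the total mass one. Since $\int\sigma^\pm\le1/2$, we have $\alpha_\pm\ge0$.

The moment claims follow from dominated convergence and the following facts: $F_S(0)=0$; $F_S^2\le C(1+|z|)^5$; $\int|z|^2\sigma=0$; and $|\sigma_T-\sigma|\le T^{-2}|z|^2|\sigma|$.

For a count vector $j$, write

$$P_{j,T}(z)=\prod_xe^{-z_x^2/T}\frac{(z_x^2/T)^{j_x}}{j_x!}.$$

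Put $\theta=T/(T+1)$ and $T'=\theta T\ge T-1$. Direct calculation gives

$$\int P_{j,T}\,\sigma_T=\theta^{|j|}\int P_{j,T'}\,\sigma,\qquad\int P_{j,T}\,d\nu_0=(1-\theta)^r\theta^{|j|}.\tag{9}$$

For complex $z$,

$$|P_{j,T'}(z)|=e^{2|\operatorname{Im}z|^2/T'}P_{j,T'}\big((|z_x|)_{x\in S}\big).$$

Also $e^{-t}t^l/l!\le(l+2)/(1+t)$ for $t\ge0$. In the Fourier integral of $P_{j,T'}$ at frequency $\omega$, shift the contour by $-iT'\omega/(2|\omega|)$. This bounds the transform by

$$CT^{r/2}e^{T'/2-T'|\omega|/2}\prod_x(j_x+2).$$

The transform of $\sigma$ is integrable and vanishes for $|\omega|\le2$. Parseval's identity and (9) therefore give

$$\Big|\int P_{j,T}\,\sigma_T\Big|\le CT^{r/2}e^{-T/2}\,\theta^{|j|}\prod_x(j_x+2).$$

Summing over $j$ shows that $|\int\sigma_T|\le T^Ce^{-T/2}$. Now

$$q_+(j)-q_-(j)=2(1-\alpha)\Big(\int P_{j,T}\,\sigma_T-1_{j=0}\int\sigma_T\Big),$$

while $q_-(j)\ge\alpha(1-\theta)^r\theta^{|j|}$ by (9). Summing $(q_+-q_-)^2/q_-$ proves the bound. ∎

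Lemmas 1 and 6 involve the same exponent $e^T$ at bandwidth $2$. With about $m$ cubes, both change character at $T=\log m$, and this is why the two bounds meet.

*Theorem 7:* Let $k$ be regular, and let $\mathcal X$ be bounded and Jordan measurable with positive volume. If $w_N\to0$ and $\liminf c_N>0$, then

$$R_N^2=(1+o(1))\left[\Gamma_k(c_N)^2\Big(\frac m{N\log m}\Big)^2+\frac{\log^2m}{4N}\right].$$

In particular, $R_N\to\Gamma_k(c)/c>0$ if $c_N\to c\in(0,\infty)$, and $\Gamma_k(c_N)$ may be replaced by $\beta(k)$ if $c_N\to\infty$.

*Proof:* By passing to subsequences and using Lemma 5, we may assume that $c_N\to c\in(0,\infty]$ and replace $\Gamma_k(c_N)$ by $\Gamma_k(c)$. The hypotheses imply $\log m=O(\log N)$. Fix $0<\epsilon<1$.

*Upper bound.* Put $T=(1-\epsilon)\log m$, $M=(N-N^{2/3})T$, and $\lambda=Mp$. Draw a Poisson variable $N'$ of mean $M/T$ and use the first $N'$ samples. They form a Poisson process of intensity $\lambda/T$.

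The event $N'>N$ has probability at most $e^{-N^{1/3}/C}$. We clip the final estimate to the interval $[H(k),\log\mu(\mathcal X_w+K)]$, which contains the target and has length $O(\log m)$. Any value in that interval may be returned when $N'>N$, at negligible cost. Averaging over $N'$ removes the randomization without increasing the risk.

Fix $L\ge D$ and $b\ge0$, with $b=0$ if $c=\infty$. Choose $0<\eta\le\epsilon$ with $(1+\eta)^2(1-\epsilon)<1$, and take $g$ from Lemma 4. Being even in each coordinate, $g$ is an entire function of the squared coordinates. Let $\hat g_i$ be its unbiased estimator in $Q_i$, from Lemma 1. Define

$$\hat H=\log M+\frac1M\Big(\hat F_0+\sum_i\hat g_i\Big).$$

The $\hat g_i$ are independent, so their sum has variance at most $m^{1+(1+\eta)^2(1-\epsilon)+o(1)}=o(m^2)$. Together with Lemma 2, this gives

$$V(\hat H)^{1/2}\le(1+o(1))\frac{\log m}{2\sqrt N}+o(m/M).$$

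By (1) and Lemma 4, the bias satisfies

$$|B(\hat H)|\le\frac mM\Big(\frac{A_L(b)}{L^d}+\frac CL+o(1)\Big)+b'.\tag{10}$$

Both bounds are uniform in $p$, and $m/M\sim1/((1-\epsilon)c_N)$. Apply (8), let $L\to\infty$ and $\epsilon\to0$, and optimize over $b$. This proves the upper bound.

*Lower bound.* Now put $T=(1+\epsilon)\log m$ and $M=(1+\epsilon)NT$. By Lemma 5, a convex combination $(\bar y,\bar\gamma)$ of finitely many points of $\mathcal Z$ satisfies $\bar y\le c$ and $\bar\gamma\ge(1-\epsilon)\Gamma_k(c)$. Each of these points comes from a triple $(Q,S,\sigma)$.

Cut $\mathcal X_w$ by parallel hyperplanes into pieces whose volume fractions are the weights of the combination. Fill each piece, up to volume $o(m)$, with nonoverlapping translates of its cube. Set aside $m'+1$ of these cubes, where $m'=\lfloor m/\log m\rfloor$, and keep one site in each. Let $x_0$ be one of these sites, and let $p_0$ be uniform on the other $m'$.

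Draw a fair sign $\zeta$. In each remaining cube, independently given $\zeta$, place a translate of $\lambda_z$, where $z$ has the law $\nu_\zeta$ of Lemma 6. Given $\zeta=+1$, the expected total mass of these cubes is $(\bar y+o(1))m$. Let $M'$ be $M$ minus this expectation. Then $M'/M$ is bounded away from zero, and it tends to one if $c=\infty$.

Independently, draw $t$ from a fixed smooth, compactly supported density whose Fisher information is at most $\epsilon$. Add the measure

$$M'\big(\vartheta p_0+(1-\vartheta)\delta_{x_0}\big),\qquad\vartheta=\frac12+\frac t{\sqrt N}.$$

Call the total measure $\lambda$, and set $p=\lambda/|\lambda|$. By Lemma 6,

$$|\lambda|-M=O_P(\sqrt m+m/T^2).$$

Put $\Delta_N=m/M+(\log m)/\sqrt N$. Replacing $|\lambda|$ by $M$ in (1) changes the right side by

$$O_P\big((\sqrt m+m/T^2)(\log N)/M\big)=o_P(\Delta_N).$$

Indeed, the left side is $o_P(m/M)$ when $m\ge N^{1/4}$, and $o_P(N^{-1/2})$ otherwise.

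The functional $F$ is additive over the cubes, since each contains its own $S+K$. The randomly filled cubes contribute a constant plus $\zeta\bar\gamma m+o_P(m)$. The added measure contributes

$$M'\big[\vartheta\log m'+h(\vartheta)+h(1-\vartheta)+H(k)-\log M'\big].$$

Hence, for a deterministic number $H_0=H_0(N)$,

$$H(p*k)=H_0+\Theta+o_P(\Delta_N),\qquad\Theta=\zeta\,\frac{\bar\gamma m}M+t\,\frac{M'\log m}{M\sqrt N}.\tag{11}$$

Suppose that we observe a Poisson process of intensity $\lambda/T$. With probability tending to one it has at least $N$ points. On that event, $N$ of them, chosen in random order, are i.i.d. from $p$ given $\lambda$. Apply any estimator to these points, subtract $H_0$, and clip the result to an interval of length $O(\Delta_N)$ containing all values of $\Theta$. After clipping, events of vanishing probability cost only $o(\Delta_N^2)$. By (11), $R_N^2$ is therefore at least the Bayes risk for $\Theta$ in the Poisson experiment, minus $o(\Delta_N^2)$.

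The variables $\zeta$ and $t$ govern separate, independent parts of the data, so this Bayes risk is the sum of two terms.

For $\zeta$, there are $O(m)$ cubes, each with $\chi^2$ divergence at most $T^Cm^{-1-\epsilon}$. The two laws of the data thus have total variation distance tending to zero, and the Bayes risk for $\zeta$ tends to one.

For $t$, the Fisher information is

$$\frac{M'}{TN\vartheta(1-\vartheta)}\le4(1+\epsilon)+o(1).$$

The van Trees inequality [3] bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and that of the prior. It is thus at least $1/(4+5\epsilon)-o(1)$. Consequently

$$R_N^2\ge\Big(\frac{\bar\gamma m}M\Big)^2+\Big(\frac{M'}M\Big)^2\frac{\log^2m}{(4+5\epsilon)N}-o(\Delta_N^2).$$

If $c=\infty$, then $M'/M\to1$. If $c<\infty$, then $(\log^2m)/N$ is negligible. Letting $\epsilon\to0$ completes the proof. ∎

At the width $w=a/N$ in one dimension, where [13] proves convergence to zero for the step kernel, Theorem 7 gives for every regular kernel

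$$R_N\sim\frac{\beta(k)\,\mu(\mathcal X)}{a\log N}.$$

The theorem also shows that, for a regular kernel with $w_N\to0$, uniform consistency is possible exactly when $c_N\to\infty$. This condition is equivalent to $Nw_N^d\log N\to\infty$. For necessity, suppose that $c_N\le c$ along a subsequence. Additional samples can only lower the risk, so $\liminf R_N\ge\Gamma_k(c)/c$ along that subsequence.

Finally, take $m\sim N$ and compare (10) with the lower bound. Together with (8), this gives

$$\frac{A_L(0)}{(L+2D)^d}\le\beta(k)\le\frac{A_L(0)}{L^d}+\frac CL,\qquad L\ge D.\tag{12}$$

Thus a single cube of side $L$ determines $\beta(k)$ to within $O(1/L)$.

## III. Comparison of Kernels

We compare $\beta(k)$ with the one-variable constant

$$\beta_*=\inf_{g\in\mathcal B_2}\ \sup_{y\in\mathbb R}|h(y^2)-g(y)|.$$

This is the analogue for $u\log u$ of Bernstein's constant; see [7] for its connection with polynomial approximation. It equals $A(S,0)$ for a one-point set $S$. By Lemma 5 it is positive and attained. Let $\delta(K)$ be the maximal density of a packing of $\mathbb R^d$ by translates of $K$.

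*Proposition 8 (Effect of Overlap):* Every regular kernel satisfies

$$\beta_*\frac{\delta(K)}{\mu(K)}\le\beta(k)\le\beta_*\sup k.$$

The two bounds coincide if $k$ is uniform on a body $K$ that tiles by translations. Both inequalities are strict if $k$ is continuous on all of $\mathbb R^d$.

*Proof:* Since $h(tu)=th(u)+uh(t)$, the distance from $h(y^2)$ to $\mathcal B_\tau$ is $4\beta_*/\tau^2$. By (3),

$$\operatorname{dist}\Big(h\big(\textstyle\sum_xa_xz_x^2\big),\,\mathcal B_2\Big)\le a\beta_*\qquad\text{if }0\le a_x\le a.\tag{13}$$

Take $a=\kappa$, use the same one-variable approximant at every $s$, and integrate over $Q$. This proves the upper bound.

For the lower bound, choose a one-variable $\sigma\in\mathcal D$ with $\int|\sigma|=1$ and with $\gamma=\int h(y^2)\sigma$ close to $\beta_*$. The probability densities $2\sigma^\pm$ have equal Fourier transforms near $[-2,2]$. Hence

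$$\sigma_S=\tfrac12\big[(2\sigma^+)^{\otimes S}-(2\sigma^-)^{\otimes S}\big]$$

has $L^1$ norm at most one, has moments of all orders, and annihilates $\mathcal B_2$. It follows that

$$A(S,0)\ge\int J(s)\,ds,\qquad J(s)=\int h(k*\lambda_z(s))\,\sigma_S(z)\,dz.$$

If $s$ lies in only one of the sets $x+K$, then $J(s)=\gamma k(s-x)$. For a packing we obtain $A(S,0)\ge\gamma|S|$, which proves the lower bound. The statement about tiles is now immediate.

Suppose from here on that $k$ is continuous. To improve the lower bound, let the sets $x+(1-\epsilon)K$, $x\in S$, form a packing. Choose $a$ with $-K\subset aK$, and put $K'=(1-(2a+1)\epsilon)K$.

A point $s\in x+K'$ lies in no other set $x'+K$. Otherwise $x'+(1-2\epsilon)(s-x')$ would lie both in $x+(1-\epsilon)K$ and in the interior of $x'+(1-\epsilon)K$.

The shell $K\setminus K'$ has volume $O(\epsilon)$, and $k$ tends to zero uniformly on it as $\epsilon\to0$. By (13), $|J(s)|\le\beta_*\max_xk(s-x)$ for every $s$. Therefore $A(S,0)\ge|S|(\gamma-o(\epsilon))$, uniformly in $S$ and $\sigma$. It follows that

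$$\beta(k)\ge\frac{\beta_*-o(\epsilon)}{(1-\epsilon)^d}\,\frac{\delta(K)}{\mu(K)},$$

which gives strict inequality for small $\epsilon$.

It remains to exclude $\beta(k)=\kappa\beta_*$. Put $\tau=2/\sqrt\kappa$. Let $\mathcal G_\tau$ consist of the functions $g$ on $[0,\infty)$ for which $g(y^2)$ is a bounded member of $\mathcal B_\tau$. The distance from $f$ to $\mathcal G_\tau$ is $\kappa\beta_*$, attained by some $g_*$. Its distance to $\mathcal G_{\sqrt2\tau}$ is $\kappa\beta_*/2$.

Suppose that $\beta(k)=\kappa\beta_*$. By (12) and Lemma 5, there are triples $(Q_l,S_l,\sigma_l)$, with sides tending to infinity and $\int|\sigma_l|=1$, such that

$$\frac1{\mu(Q_l)}\int f_{S_l,Q_l}\,\sigma_l\to\kappa\beta_*.$$

Draw $z$ from the density $|\sigma_l|$ and, independently, draw $s$ uniformly from $Q_l$. Set $\zeta_l=\operatorname{sign}\sigma_l(z)$ and $U_l(t)=k*\lambda_z(s+t)$. Then $E\zeta_lf(U_l(0))\to\kappa\beta_*$, while (3) gives $E\zeta_lg(U_l(0))=0$ for all $g\in\mathcal G_\tau$. Along a subsequence, $(\zeta_l,U_l(0))$ converges in law to a pair $(\zeta,U)$ in $\{\pm1\}\times[0,\infty]$.

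For $0<v<1$ and small $\eta>0$, the function $g_*(vu)\operatorname{sinc}^2(\eta\sqrt u)$ lies in $\mathcal G_\tau$ and vanishes at infinity. Letting $l\to\infty$, then $\eta\to0$, and then $v\to1$, we get $E[\zeta g_*(U);U<\infty]=0$. Hence

$$\kappa\beta_*=E\zeta f(U)=E\big[\zeta(f-g_*)(U);\,U<\infty\big].$$

Since $|f-g_*|\le\kappa\beta_*$, the variable $U$ is almost surely finite and lies in

$$Z=\{u\ge0:|f(u)-g_*(u)|=\kappa\beta_*\}.$$

The function $f-g_*$ is $h$ minus an entire function. It is thus analytic and nonconstant on $(0,\infty)$, and strictly increasing near zero. So $Z$ has no finite accumulation point.

Because the cubes grow, $U_l(t)$ has the same limit law as $U_l(0)$ for each fixed $t$. Because $k$ is bounded below near the origin, the mass of $\lambda_z$ in any fixed ball around $s$ is bounded by a constant times a finite sum of values $U_l(t)$. These masses are therefore tight. Uniform continuity of $k$ now makes the processes $U_l$ tight for locally uniform convergence. Every limit is continuous with values in $Z$, and is hence constant. So $U_l(t)-U_l(0)\to0$ in probability for each $t$.

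Fix $t\notin K-K$. The average $(U_l(0)+U_l(t))/2$ is a linear form in the $z_x^2$ with coefficients at most $\kappa/2$. By (3) and passage to the limit, $E\zeta g(U)=0$ for every $g\in\mathcal G_{\sqrt2\tau}$. Thus $\kappa\beta_*=E\zeta f(U)\le\kappa\beta_*/2$, a contradiction. ∎

For example, on $[-1/2,1/2]$ the step kernel has $\beta(k)=\beta_*$, while the Epanechnikov kernel has $\beta_*<\beta(k)<\frac32\beta_*$. In one dimension, the step kernel has a strictly smaller constant than any continuous regular kernel with the same support. It has a strictly larger constant than any continuous regular kernel of the same height.

The Gaussian kernel is not regular, but at the critical width it can be reached by truncation.

*Corollary 9 (Gaussian Kernel, Critical Width):* Let $k$ be the standard Gaussian density, and let $k^t$ be $k$ conditioned on the ball of radius $t$. If $w_N\to0$ and $c_N\to c\in(0,\infty)$, then

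$$\lim_{N\to\infty}R_N=\lim_{t\to\infty}\frac{\Gamma_{k^t}(c)}c>0.$$

*Proof:* Write $k=(1-\eta)k^t+\eta\tilde k$, where $\eta$ is the Gaussian mass outside the ball and $t$ is large. The entropy of this mixture satisfies

$$0\le H(p*k)-(1-\eta)H(p*k^t)-\eta H(p*\tilde k)\le h(\eta)+h(1-\eta).$$

For independent random vectors, data processing gives $H(X+Y+Z)-H(X+Y)\le H(Y+Z)-H(Y)$; see [11]. Since adding an independent vector does not decrease entropy,

$$|H(p*k^t)-H(p*\tilde k)|\le H(k^t*\tilde k)-\min\{H(k^t),H(\tilde k)\}\le C\log(1/\eta).$$

The last step uses that both densities have supremum and second moment at most $C/\eta$.

The risks for $k$ and $k^t$ thus differ by at most $C\eta\log(1/\eta)$, for all $N$ and $w$. Theorem 7 applied to $k^t$ shows that both limits exist and agree.

Finally, a one-point set $S$ in a cube of side $2t$ gives $\Gamma_{k^t}(c)\ge t^{-d}/C$ for large $t$, by Lemma 5. This eventually dominates $\eta\log(1/\eta)$, so the limit is positive. ∎

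## IV. Conclusion

For every regular kernel in a fixed dimension, and for all vanishing widths down to the critical order $w^d\asymp1/(N\log N)$, we have found the minimax risk of smoothed entropy estimation up to a factor $1+o(1)$. The variance term does not depend on the shape of the kernel. The bias term depends on it through a multivariate approximation problem, in which overlap between translates changes the leading constant.

We have not evaluated $\beta(k)$ numerically for any continuous kernel, and our estimator relies on an approximant that is not given explicitly. The exact constant for the Gaussian kernel at widths above the critical order is also left open.
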